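# When Is the Parallel Time of Saddle Point Computation Independent of Problem Size?

Claude

*Autonomous unpublished manuscript*

## Abstract

This article asks on which processor networks a saddle point can be computed in a time that does not grow with the problem. The variables are bounded and spread over a known network of bounded degree, and the gradient is Lipschitz continuous. Time is the number of communication rounds, and the optimality conditions must hold within ε at every processor.

For families of networks of finite asymptotic dimension, such as trees, planar graphs and grids, there is exactly one obstruction. The time is independent of size, for every ε, if and only if the networks do not contain arbitrarily deep binary trees with edges of bounded length. The method is a domain decomposition whose subproblems carry a friction term. It succeeds even on some networks where exact solutions of well-conditioned problems depend strongly on remote data. On each network excluding a fixed minor, it is optimal up to constant factors in time and tolerance.

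For stochastic programs with $s\ge1/\varepsilon$ equally likely scenarios, branching at suitable intervals of order $1/\varepsilon$, the worst-case time is $\Theta(\varepsilon^{-1}\log s)$. Two further theorems characterize size independence, on all families of bounded degree, for convex feasibility and for the distance to the solution of a strongly monotone problem.

**Key words:** Large-Scale Convex Programming, Saddle Points, Parallel Computing, Local Algorithms, Stochastic Optimization.

## 1. Introduction

Consider a convex program with objective $f(x)$, constraint functions $g(x)$ and Lagrangian $L(x,y)=f(x)+y^Tg(x)$. Denote $z=(x,y)$ and

$$F(z)=(\nabla_xL(x,y),\,-\nabla_yL(x,y)).\tag{1.1}$$

The variables are divided into blocks $z_v$, one for each vertex of a finite graph $G=(V,E)$ with degrees at most $\Delta$, where $\Delta\ge2$ is fixed. Vertices are processors and edges are communication links. We write $B(v,r)$ for the closed ball of radius $r$ in $G$, and $S^r$ for the set of vertices within distance $r$ of $S$. Distances and diameters are always measured in $G$.

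Let $z_v$ range over a nonempty compact convex subset $Z_v$ of a Euclidean unit ball, and let $Z=\prod_vZ_v$. The multipliers are thus bounded, either because a bound is known or because constraints may be violated at a linear cost. Assume that, for all $z,z'\in Z$,

$$\|F_v(z)-F_v(z')\|\le\max_{w\in B(v,1)}\|z_w-z'_w\|,\tag{1.2}$$

$$\sum_v\langle F_v(z)-F_v(z'),z_v-z'_v\rangle\ge\mu\sum_v\|z_v-z'_v\|^2,\tag{1.3}$$

where $\mu=0$ unless stated otherwise. A *problem on $G$* is any collection of data $(Z_v,F_v)$ with these properties, whether or not it has the form (1.1).

With $N_v$ the normal cone of $Z_v$, define the residual

$$\rho_v(z)=\operatorname{dist}\big(0,\,F_v(z)+N_v(z_v)\big).\tag{1.4}$$

A point $z\in Z$ is an *ε-solution* if $\rho_v(z)\le\varepsilon$ for all $v$. For (1.1), such a point is an exact saddle point after each block of linear costs and right-hand sides is changed by at most ε.

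An *$r$-round method* is a deterministic rule that determines each $z_v$ from the data in $B(v,r)$. The rule may depend on $G$. Message sizes and local computations are unrestricted. Let $T(G,\varepsilon)$ be the least $r$ for which some method finds an ε-solution of every problem on $G$.

Kallio and Rosa [8] proposed a saddle point method for a machine with one processor per row and column. Their tests on stochastic programs suggested a parallel time independent of the number of scenarios. Their stopping test is an aggregate gap, and for the gap per processor, size independence can be obtained from standard methods [12]. An aggregate test, however, allows some rows to be grossly violated. Their scaling gives every row and column its own reference magnitude, and so it suggests a sharper question. *For which families of networks is $\sup_GT(G,\varepsilon)$ finite for every $\varepsilon>0$?*

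Local solution of linear programs goes back to Papadimitriou and Yannakakis [13]. Kuhn, Moscibroda and Wattenhofer [10] treat the objective value of packing and covering programs. Closer to our question, Floréen, Kaski, Musto and Suomela [6] show that max-min programs have no local approximation scheme on general graphs of bounded degree. They obtain one, by averaging local solutions, when balls grow slowly. Averaging does not preserve complementarity, so it does not give ε-solutions. Shin, Anitescu and Zavala [14] prove, under regularity conditions, that the sensitivity of exact solutions decays exponentially with distance. This yields locality when balls grow subexponentially. We shall see that the answer for ε-solutions is not a growth condition.

Section 2 gives the method, and Section 3 implements it by gradient steps. Section 4 contains the lower bounds, the characterization by binary trees and the application to stochastic programs. Section 5 answers the question for two other stopping tests.

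## 2. The method

The idea is to solve the problem on one part of the network at a time. A correction on one part disturbs the others, and we damp the disturbance by a friction force that opposes every move. We first identify the structures through which a disturbance can travel despite friction. The algorithm is stated thereafter.

**Lemma 1.** *Let $z,z'\in Z$, $m_v=\|z_v-z'_v\|$ and $S\subset V$. Let $m_v^S$ be the largest $m_w$ over neighbors $w\notin S$ of $v$, or zero if there are none. Then*

$$\sum_{v\in S}\langle F_v(z)-F_v(z'),z_v-z'_v\rangle\ge\mu\sum_{v\in S}m_v^2-\sum_{v\in S}m_vm_v^S.$$

**Proof:** Let $\hat z$ equal $z$ on $S$ and $z'$ elsewhere. Apply (1.3) to $\hat z$ and $z'$. By (1.2), $\|F_v(z)-F_v(\hat z)\|\le m_v^S$ for $v\in S$. □

For $h>0$, an *$h$-amplifier of depth $r$* consists of a function $d:V\to[0,1]$ and a vertex $o$ with $d_o>0$, such that

$$h\sum_{v\in S}d_v\le\sum_{v\in S,\ w\notin S,\ vw\in E}d_vd_w\qquad\text{for all }S\subset B(o,r).\tag{2.1}$$

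Let $P(G,h)$ be the least integer $r\ge0$ for which no such amplifier exists. It is finite, since (2.1) fails when $S$ is the component of $o$. It depends on the network and on $h$, but not on the problem.

Fix $\delta>0$ and let $p=P(G,\delta/2)$.

### Friction Mapping

**Begin.** Enter with a point $z^0\in Z$ and a set $C\subset V$. For $v\in C$, set $e_v=0$. For $v\notin C$, let $e_v$ be the shortest vector in $F_v(z^0)+N_v(z_v^0)$.

**Subproblem.** Return a point $z\in Z$ that equals $z^0$ outside $W=C^{p+1}$ and satisfies

$$\operatorname{dist}\Big(e_v,\ F_v(z)+N_v(z_v)+3\delta\,\partial\|z_v-z_v^0\|\Big)\le\delta\qquad\text{for all }v\in W.\tag{2.2}$$

□

Section 3 shows how to find such a point. Norm penalties have been used before to localize solutions, for instance in graph clustering [7].

**Lemma 2.** *The point returned satisfies $\rho_v(z)\le4\delta$ for $v\in C$, and $\rho_v(z)\le\rho_v(z^0)+4\delta$ for $v\notin C$.*

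**Proof:** For $v\in W$ this follows from (2.2). It remains to show that the vertices outside $W$ are hardly disturbed.

Let $m_v=\|z_v-z_v^0\|\le2$. For $v\in W\setminus C$, subtract the inclusion $e_v\in F_v(z^0)+N_v(z_v^0)$ from (2.2), and take the inner product with $z_v-z_v^0$. The normal cone is monotone, the friction term contributes $3\delta m_v$, and the error contributes at most $\delta m_v$. Hence

$$\langle F_v(z)-F_v(z^0),z_v-z_v^0\rangle\le-2\delta m_v.\tag{2.3}$$

This also holds outside $W$, where $m_v=0$.

Put $d_v=m_v/2$ if $m_v>\delta$, and $d_v=0$ otherwise. Let $S$ be disjoint from $C$, and let $S'=\{v\in S:m_v>\delta\}$. A vertex $w\notin S'$ either has $m_w\le\delta$, or lies outside $S$ and has $m_w=2d_w$. Lemma 1 for $S'$ and (2.3) therefore give

$$2\delta\sum_{v\in S'}m_v\le\sum_{v\in S'}m_v\Big(\delta+\sum_{w\notin S,\ vw\in E}2d_w\Big).$$

This is the inequality in (2.1) with $h=\delta/2$.

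If a vertex $o\notin C^p$ had $m_o>\delta$, we would thus have a $(\delta/2)$-amplifier of depth $p$, contrary to the choice of $p$. So $m_w\le\delta$ outside $C^p$. For $v\notin W$, the ball $B(v,1)$ avoids $C^p$ and $z_v=z_v^0$. By (1.2), $\rho_v(z)\le\rho_v(z^0)+\delta$. □

To apply the mapping in parallel, we treat well-separated clusters one color at a time, as in network decomposition [1]. Call $G$ *$(q,D)$-colorable* if, for every integer $k\ge1$, its vertices can be partitioned into $q$ classes with the following property. Two vertices joined by a sequence within one class, with steps of length at most $k$, are at distance at most $D(k)$.

A family has *finite asymptotic dimension* if one pair $(q,D)$ serves all its members. Grids of a fixed dimension are an example. By a theorem of Liu [11], the graphs excluding a fixed minor are $(3,D)$-colorable with $D(k)=ck$, where $c$ depends only on the minor. This covers trees, planar graphs and graphs of bounded treewidth.

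### Sweep Algorithm

**Initialization.** Set $\delta=\varepsilon/(4q)$ and $p=P(G,\delta/2)$. Take a partition $C_1,\dots,C_q$ as above for $k=2p+3$. Let $z_v$ be the shortest vector in $Z_v$.

**Sweeps.** For $i=1,\dots,q$, replace $z$ by the result of the Friction Mapping for $z$ and $C_i$. □

**Theorem 1.** *If $G$ is $(q,D)$-colorable, the Sweep Algorithm finds an ε-solution in at most $qR$ rounds, where*

$$R=D(2p+3)+2p+3,\qquad p=P\big(G,\varepsilon/(8q)\big).$$

**Proof:** By Lemma 2, after sweep $i$ the residuals on $C_1\cup\dots\cup C_i$ are at most $4\delta i$. The final point is therefore an ε-solution.

The subproblem (2.2) separates over the connected components of the subgraph induced by $W=C_i^{p+1}$. Assign to each vertex of $W$ a nearest vertex of $C_i$. Adjacent vertices receive vertices at distance at most $2p+3$. Each component thus has diameter at most $D(2p+3)+2p+2=R-1$. In $R$ rounds, its vertices collect its data and the current values on it and its neighbors. They then solve the subproblem by a common rule. □

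## 3. Implementation

Theorem 1 permits long messages. At a cost that is again independent of size, they can be replaced by exchanges of current blocks between neighbors. We use Tseng's splitting [15] with a constant stepsize, so that no global sums are needed.

### Iterative Steps

Let $\delta\le1$, and consider one component $Q$ of $W$, with all other blocks held fixed. Let $\mathcal A$ be the blockwise operator $N_v+3\delta\,\partial\|\cdot-z_v^0\|$. Put $\nu=\delta/2$ and $\Phi(z)=F(z)-e+\nu z$ on $Q$. By (1.2), $\Phi$ has Euclidean Lipschitz constant at most $\Lambda=\sqrt{\Delta+1}+1$. With $\tau=1/(2\Lambda)$, and brackets denoting projection, iterate

$$\xi=(I+\tau\mathcal A)^{-1}(z-\tau\Phi(z)),\qquad u=\frac{z-\xi}{\tau}+\Phi(\xi)-\Phi(z),\qquad z^+=[z-\tau u]_Z.\tag{3.1}$$

Each iteration takes two rounds.

**Lemma 3.** *After $O(\delta^{-1}\log(2|Q|/\delta))$ iterations, $\xi$ satisfies (2.2) on $Q$.*

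**Proof:** Let $z^*$ be the zero of the strongly monotone operator $\Phi+\mathcal A$. Since $u\in(\Phi+\mathcal A)(\xi)$,

$$\begin{aligned}\|z^+-z^*\|^2&\le\|z-z^*\|^2-2\tau\langle u,\xi-z^*\rangle+\|z-\xi-\tau u\|^2-\|z-\xi\|^2\\&\le\|z-z^*\|^2-2\tau\nu\|\xi-z^*\|^2-\tfrac34\|z-\xi\|^2\\&\le(1-\tau\nu/2)\|z-z^*\|^2.\end{aligned}$$

The second line also gives $\|u\|\le\frac3{2\tau}\|z-\xi\|\le\frac2\tau\|z-z^*\|$. The initial distance is at most $2\sqrt{|Q|}$, so $\|u\|\le\delta/2$ after the stated number of iterations. The error in (2.2) is then at most $\|u_v-\nu\xi_v\|\le\delta$. □

### Operation Count

In the Sweep Algorithm $|Q|\le(\Delta+1)^R$. For $\varepsilon\le1$, it therefore needs $O(q^2\varepsilon^{-1}(R+\log(q/\varepsilon)))$ iterations of (3.1).

On an arbitrary network we may instead take $C=V$. This gives $T(G,\varepsilon)=O(\varepsilon^{-1}\log(2|V|/\varepsilon))$, which grows with the size.

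## 4. Test Problems and Lower Bounds

Every amplifier gives a pair of hard problems. They are built from a flow with positive net inflow, a device used by Block and Weinberger [3] to characterize nonamenability.

**Theorem 2.** *For every $G$ and every $h>\Delta\varepsilon$, we have $T(G,\varepsilon)\ge P(G,h)$. One variable per processor suffices. If $G$ is bipartite, the bound holds for bilinear Lagrangians on boxes, with the two sides of $G$ as rows and columns.*

**Proof:** Let $(d,o)$ be an $h$-amplifier of depth $r$, and let $U=B(o,r)$. Give each edge $vw$ capacity $d_vd_w$, each $v\in U$ demand $hd_v$, and the other vertices unlimited supply. By (2.1) and the max-flow min-cut theorem, some flow meets these demands. Write $a_{vw}\ge0$ for the flow from $v$ to $w$. After canceling cycles, we may assume that its support is acyclic.

Let $Z_v=[-d_v,d_v]$ and

$$F_v^\pm(z)=\frac1\Delta\sum_w\frac{a_{vw}-a_{wv}}{d_vd_w}z_w\ \mp\ (2+\varepsilon)\mathbf 1_{v\notin U},\tag{4.1}$$

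omitting terms with $d_vd_w=0$. The matrix is skew-symmetric with absolute row sums at most one, so (1.2) and (1.3) hold. On a bipartite graph, (4.1) has the form (1.1) with $L=c^Tx+y^T(Ax-b)$.

Let $z$ be an ε-solution for $F^+$. Whenever $F_v^+(z)<-\varepsilon$, we must have $z_v=d_v$. This applies to every $v\notin U$. Now visit the vertices $v\in U$ with $d_v>0$ in a topological order of the flow. Every vertex sending flow to $v$ has $z_w=d_w$, and all others have $z_w\le d_w$. Hence

$$F_v^+(z)\le\frac1{\Delta d_v}\sum_w(a_{vw}-a_{wv})\le-\frac h\Delta<-\varepsilon.$$

By induction $z=d$. Likewise, the only ε-solution for $F^-$ is $-d$. The two problems agree on $B(o,r)$ and $d_o>0$, so no $r$-round method solves both. □

Theorems 1 and 2, with [11], determine the time network by network.

**Corollary 1.** *If $G$ excludes a fixed minor, then*

$$P(G,2\Delta\varepsilon)\le T(G,\varepsilon)\le c\,\big(1+P(G,\varepsilon/24)\big),$$

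*where $c$ depends only on the minor. The Sweep Algorithm attains the upper bound.*

### Binary Trees

A family $\mathcal G$ *contains deep binary trees* if there is a $k$ with the following property. For every $t$, the complete binary tree of height $t$ maps injectively into some $G\in\mathcal G$, with adjacent nodes sent to vertices at distance at most $k$.

For groups, the absence of such a map of the infinite binary tree characterizes supramenability [9]. The passage from expansion to trees below follows the ideas of [2] and [9].

**Theorem 3.** *For a family $\mathcal G$ with degrees at most $\Delta$, the following are equivalent:*

*(a) $\mathcal G$ does not contain deep binary trees.*

*(b) $\sup_{G\in\mathcal G}P(G,h)<\infty$ for every $h>0$.*

*(c) Reoptimization is local: for every $\delta>0$ there is an $r$ such that, if two problems on $G\in\mathcal G$ differ only in the maps $F_v$ with $v\in C$, then each ε-solution of the first, $\varepsilon\ge0$, agrees outside $C^r$ with an $(\varepsilon+\delta)$-solution of the second.*

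*These conditions are necessary for*

*(d) $\sup_{G\in\mathcal G}T(G,\varepsilon)<\infty$ for every $\varepsilon>0$.*

*If $\mathcal G$ has finite asymptotic dimension, they are also sufficient.*

**Proof:** Lemma 2 shows that (b) implies (c). The pair (4.1), with $C=V\setminus U$, shows that each of (c) and (d) implies (b). In finite asymptotic dimension, (b) implies (d) by Theorem 1. It remains to compare (a) and (b).

Suppose that (a) fails with constant $k$, and fix $r$. Take a tree of height greater than $(\Delta+1)^r$, and let $o$ be the image of its root. Since $|B(o,r)|\le(\Delta+1)^r$, some level of the tree has no image in $B(o,r)$. Discard all deeper levels.

Join the image of each remaining node, other than the root, to that of its parent by a shortest path. Send $2k,2k-1,\dots$ units along the successive edges of this path. Each interior vertex of the path retains one unit, and at least $k+1$ units arrive. A node with two children thus receives at least $2k+2$ units and sends at most $2k$.

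Let $K$ be the set of vertices on these paths. Every vertex of $K\cap B(o,r)$ has net inflow at least one. The paths have distinct starting points, so no edge carries more than $2k(\Delta+1)^k$ units. Summing net inflows over $S\cap K$ proves (2.1) for $d=\mathbf 1_K$ and $h=1/(2k(\Delta+1)^k)$. As $r$ was arbitrary, (b) fails.

Conversely, suppose that $h$-amplifiers $(d,o)$ of arbitrarily large depth $r$ exist. Let $K=\{v:d_v\ge h/(2\Delta)\}$. By (2.1) with $S=\{o\}$, some neighbor $o'$ of $o$ lies in $K$. For $S\subset K\cap B(o,r)$, the edges leaving $K$ contribute at most $\frac h2\sum_Sd_v$ to the right side of (2.1). The other edges contribute at most $\Delta|(S^1\cap K)\setminus S|$. Therefore

$$|S^1\cap K|\ge(1+\gamma)|S|,\qquad\gamma=h^2/(4\Delta^2).\tag{4.2}$$

Choose $k$ with $(1+\gamma)^k\ge3$. Iterating (4.2) gives $|(S^k\cap K)\setminus\{o'\}|\ge2|S|$ for all $S\subset K\cap B(o,r-k)$. By Hall's theorem, each vertex of $K\cap B(o,r-k)$ can be assigned two children in $K\setminus\{o'\}$ within distance $k$, with no child assigned twice. Since $o'$ is not a child, its descendants are distinct. They form a complete binary tree of height $\lfloor(r-1)/k\rfloor$, so (a) fails. □

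### Stochastic Programs

Consider a scenario tree with $H$ stages and one processor per node. Each node before the last stage has one successor or two equally likely successors, and each of the $s$ scenarios has probability $1/s$. Let $\pi_v$ be the probability of node $v$.

The Lagrangian is now an expectation, so we divide block $v$ of (1.1) by $\pi_v$. Residuals are then measured conditionally on reaching the node. We keep (1.2) and (1.4), and require (1.3) with the terms weighted by $\pi_v$.

**Theorem 4.** *Let $\varepsilon\le1/12$. On every such tree, $O(\varepsilon^{-1}\log(sH/\varepsilon))$ rounds suffice. If the tree branches every $k=\lfloor1/(12\varepsilon)\rfloor$ stages and $H=1+k\log_2s$, then $k\log_2s$ rounds are necessary, even for bilinear Lagrangians. For these trees and $s\ge1/\varepsilon$, the time is $\Theta(\varepsilon^{-1}\log s)$.*

**Proof:** For the upper bound take $C=V$, and read the proof of Lemma 3 in the norm $\|z\|^2=\sum_v\pi_v\|z_v\|^2$. Since $\sum_{v\in B(w,1)}\pi_v\le4\pi_w$, the map $F$ has Lipschitz constant at most two. The initial squared distance is at most $4H$, and $\|u_v\|^2\le s\|u\|^2$.

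For the lower bound, number the nodes of one scenario $0,\dots,H-1$, so that $\pi_i=2^{-\lfloor i/k\rfloor}$. Give them variables in $[-1,1]$, and fix all other variables at zero. Put $a_i=2^{-i/k}/4$ for $0\le i<H-1$, and $a_{-1}=a_{H-1}=0$. Define

$$F_i^\pm(z)=(a_iz_{i+1}-a_{i-1}z_{i-1})/\pi_i\ \mp\ 2\cdot\mathbf 1_{i=0}.$$

This satisfies (1.2). It comes from a bilinear Lagrangian with primal variables at even stages and dual variables at odd stages.

An ε-solution for $F^+$ has $z_0=1$. If $z_{i-1}=1$, then

$$F_i^+(z)\le-\frac{a_{i-1}-a_i}{\pi_i}\le-\frac{2^{1/k}-1}{8}<-\frac1{12k}\le-\varepsilon,$$

and so $z_i=1$. Thus $z_{H-1}=1$ for $F^+$, and similarly $z_{H-1}=-1$ for $F^-$. The data differ only at the root. □

The long horizon alone does not cause this growth. With one scenario the network is a path, and Theorem 3 bounds the time independently of $H$.

## 5. Other Stopping Tests

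The next two theorems need no assumption on dimension.

### Distance to the Solution

For $\mu>0$ the solution $z^*$ is unique. The sufficiency below is the decay of sensitivity argument, as in [14], adapted to monotone problems.

**Theorem 5.** *Let $\mathcal G$ have degrees at most $\Delta$, and let $b(r)$ be the largest size of a ball of radius $r$ in its members. For all $\mu,\varepsilon>0$, the accuracy $\max_v\|z_v-z_v^*\|\le\varepsilon$ is attainable in a time bounded over $\mathcal G$ if and only if $r^{-1}\log b(r)\to0$.*

**Proof:** Let processor $v$ solve the problem exactly on $B(v,r)$, with the other blocks fixed arbitrarily. Call the result $z$, and put $M_j=\sum_{w\in B(v,j)}\|z_w-z_w^*\|^2$. For $S=B(v,j)$ with $j\le r$, the left side in Lemma 1 is nonpositive. The Cauchy–Schwarz inequality gives $\mu^2M_j\le\Delta(M_{j+1}-M_j)$. Hence

$$\|z_v-z_v^*\|^2\le4b(r+1)(1+\mu^2/\Delta)^{-r-1},$$

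which proves sufficiency.

If the growth condition fails, there is a $\lambda\in(1,2]$ such that $\lambda^{-t}$ times the size of a sphere of radius $t$ is unbounded over the family. Take a shortest-path tree from the center of such a sphere, with the sphere as its set of leaves. For a vertex $v$ with $n_v$ descendant leaves at distance $t_v$, put $\sigma_v=n_v\lambda^{-t_v}$. Let $o$ maximize $\sigma_v$. Since $\sigma_o\le\Delta^{t_o}$, the height $t_o$ can be made arbitrarily large.

On the subtree of $o$, set $d_v=(\sigma_v/\sigma_o)^{1/2}$, and let each $v\ne o$ send flow $d_v^2$ to its parent. Set $d_v=0$ elsewhere. A vertex $v$ of the subtree that is not a leaf receives $\lambda d_v^2$. With $a$ denoting this flow and $Z_v=[-d_v,d_v]$, define

$$F_v^\pm(z)=\frac1{4\Delta}\Big((\lambda-1)z_v+\sum_w\frac{a_{vw}-a_{wv}}{d_vd_w}z_w\Big)\mp\mathbf 1_{v\text{ is a leaf of the subtree}}.$$

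The coefficients in the sum are at most $\sqrt\lambda$ in modulus. Thus (1.2) holds, and (1.3) holds with $\mu=(\lambda-1)/(4\Delta)$. Since $F^+(d)\le0\le F^-(-d)$, the solutions are $\pm d$. Here $d_o=1$, while the data differ only at distance $t_o$ from $o$. No bounded time attains an error below one. □

### Feasibility

Now let the data at $v$ be $Z_v$ and a convex function $g_v$ satisfying the bound (1.2). Let $\eta(G,r)$ be the infimum of the $\varepsilon\ge0$ for which an $r$-round method returns $z\in Z$ with all $g_v(z)\le\varepsilon$, whenever the system $g\le0$ is feasible in $Z$.

Call $X\subset V$ an *$R$-separator* if all components of $G-X$ have diameter at most $R$. Let $\phi(G,R)$ be the least value of $\max_v\Pr(v\in X)$ over random $R$-separators. Uniform convergence of $\phi(G,R)$ to zero is known, for bounded degree, as fractional fragility [4] or Property A [5].

**Theorem 6.** *If processors may hold $\Delta+1$ or more variables, then for every $G$ and $r$,*

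$$\frac{\phi(G,2r+2)}{2(\Delta+1)^2}\le\eta(G,r)\le2(\Delta+1)\,\phi(G,r).$$

*Thus every feasibility tolerance is attainable in a time bounded over $\mathcal G$ if and only if $\sup_{G\in\mathcal G}\phi(G,R)\to0$.*

**Proof:** For the upper bound we average local solutions, as in [6]. For each $r$-separator $X$ and each component $Q$ of $G-X$, choose values on $Q$ satisfying all constraints $g_v\le0$ with $B(v,1)\subset Q$. On $X$, take the shortest vector of each $Z_v$. Return the expectation of these points under an optimal distribution of $X$. Feasibility implies $g_v\le2$ on $Z$. By convexity, the violation at $v$ is at most $2\Pr(X\cap B(v,1)\ne\emptyset)$.

For the lower bound let $R=2r+2$, and assume $\phi=\phi(G,R)>0$. The minimax theorem gives a probability vector $\omega$ with $\omega(X)\ge\phi$ for every $R$-separator. Start with $K=\{v:\omega_v>0\}$ and $X=V\setminus K$. As long as some $S\subset K$ of diameter at most $R$ violates

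$$\omega(S^1\cap K)\ge(1+\phi)\,\omega(S),\tag{5.1}$$

add $(S^1\cap K)\setminus S$ to $X$ and delete $S^1$ from $K$. If $K$ became empty, $X$ would be an $R$-separator of weight less than $\phi$. So the process ends with a nonempty $K$ in which (5.1) holds for all such $S$.

Consider a transportation problem on $K$. Each $u\in K$ ships $2(\Delta+1)\omega_vz_{uv}$ to each $v\in K\cap B(u,1)$. The set $Z_u$ requires $0\le z_{uv}\le1/(\Delta+1)$ and a total shipment of at most $\omega_u$. Vertex $v$ demands $(1+\phi)\omega_v$, which we express as

$$g_v(z)=\frac1{\Delta+1}\Big(\frac{1+\phi}{2(\Delta+1)}-\sum_uz_{uv}\Big)\le0.$$

Outside $K$ the data are trivial.

If only the demands in one ball $B(v,r+1)$ are retained, the system is feasible by (5.1) and the supply–demand theorem. The upper bounds on $z_{uv}$ cause no difficulty, since no shipment to $v$ need exceed $2\omega_v$. An $r$-round method, run on the full system, therefore returns a point $z\in Z$ at which every $g_v$ meets the method's guarantee. Indeed, $g_v(z)$ depends only on the data in $B(v,r+1)$.

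The total supply is $\omega(K)$, so some $v\in K$ receives at most $\omega_v$. At that vertex $g_v(z)\ge\phi/(2(\Delta+1)^2)$. □

### The Three Tests Differ on Trees

In a rooted tree, deleting every $k$-th level with a random offset gives $\phi(G,2k)\le1/k$. Feasibility therefore takes $O(1/\varepsilon)$ rounds on all trees of bounded degree. On complete binary trees, however, Theorem 3 rules out size independence for ε-solutions.

To separate the other two tests, let a vertex at level $\ell$ have one child if $\ell\bmod8^j\ge8^j-j$ for some $j\ge1$, and two children otherwise. Consider the finite truncations of this tree. Among the first $t$ levels, at most $t\sum_jj8^{-j}<t/2$ fail to branch. The growth is exponential, so the condition of Theorem 5 fails.

Nevertheless, amplifiers in these trees have bounded depth. Given $h$, take $K$, $o'$ and $\gamma$ as in (4.2), and fix $j>2/\gamma$. An unbranched run of $j$ vertices has at most two outside neighbors, so it cannot lie in $K\cap B(o,r)$. Such runs recur every $8^j$ levels on every branch. The component $S$ of $o'$ in $K\cap B(o,r)$ therefore has diameter at most $4\cdot8^j$. If $r>4\cdot8^j+1$, then $S^1\cap K=S$, contradicting (4.2).

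On this family the Sweep Algorithm finds ε-solutions in a time independent of size. Yet exact solutions of some uniformly strongly monotone problems change by a fixed amount under arbitrarily remote changes of data.

## 6. Conclusions

Size independence has been studied under the requirement that every processor pass its own stopping test. On networks of bounded degree, feasibility is local exactly under Property A. The solution of a strongly monotone problem is local exactly under subexponential growth. The optimality conditions lie strictly between these two cases: in finite asymptotic dimension, deep binary trees are the only obstruction. These results do not conflict with the experiments in [8], which use an aggregate test.

We have not shown that the dimension assumption can be removed from the last assertion of Theorem 3. It serves only to bound the number of sweeps, each of which adds $4\delta$ to the residual. It is not needed for the lower bounds or for local reoptimization.
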